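# A Short Proof of the Characterization of Minimal Valid Inequalities for Integer Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borozan and Cornuéjols proved that the minimal valid functions for a semi-infinite relaxation of mixed integer programs with rational data are nonnegative, positively homogeneous, convex and piecewise linear, and that they correspond to full-dimensional maximal lattice-free convex sets. We give a short self-contained proof of their theorem, including the case of functions that take the value $+\infty$. Linear programming duality and a parity argument show that, for $q$ integer variables, every minimal valid function is a pointwise limit of maxima of $2^q$ linear forms. No structure theorem for lattice-free sets is used.

## 1 Introduction

Take $q$ rows of a simplex tableau of a mixed integer program with rational data, and suppose that their basic variables are required to be integral. Drop the sign constraints on these variables and the integrality constraints on the nonbasic ones. Introducing a nonbasic variable $s_r$ for every possible column $r\in\mathbb{Q}^q$, in the manner of Gomory and Johnson [12], leads to the relaxation $R_f$:

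$$x=f+\sum r s_r,\qquad x\in\mathbb{Z}^q,\qquad s\ge 0\ \text{ with finite support}. \tag{1}$$

Throughout, $f\in\mathbb{Q}^q\setminus\mathbb{Z}^q$ is fixed, and sums over $r$ range over the support of $s$. We put $S:=\mathbb{Z}^q-f$, so that $s$ is *feasible* when $\sum rs_r\in S$.

Given $\psi:\mathbb{Q}^q\to\mathbb{R}\cup\{+\infty\}$, call $\sum\psi(r)s_r$ the *cost* of $s$. The function $\psi$ is *valid* if every feasible $s$ has cost at least $1$. As in [7], we also require that some feasible $s$ have finite cost. A valid function $\psi$ is *minimal* if it is the only valid function $\psi'$ with $\psi'\le\psi$.

The finite cost requirement does not change which functions are minimal. It passes to smaller functions, and a function that violates it can be lowered with all costs remaining infinite: decrease a finite value or, if there is none, set $\psi(0)=0$.

A convex subset of $\mathbb{R}^q$ is *lattice-free* if its interior misses $\mathbb{Z}^q$. Let

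$$B_\psi:=\{x\in\mathbb{Q}^q:\ \psi(x-f)\le 1\},$$

and let $\operatorname{cl}$ and $\operatorname{int}$ denote closure and interior in $\mathbb{R}^q$. For functions on $\mathbb{Q}^q$, convexity and positive homogeneity refer to rational scalars, with $0\cdot(+\infty)=0$. A function is *piecewise linear* if its domain is covered by finitely many cones, each defined by finitely many homogeneous linear inequalities (strict or not, with real coefficients), on each of which it agrees with a linear form, with $+\infty$, or with $-\infty$.

Our subject is the main theorem of [7].

**Theorem 1.1.** (Borozan and Cornuéjols [7]) *Let $f\in\mathbb{Q}^q\setminus\mathbb{Z}^q$.*

*(i) Every minimal valid function for $R_f$ is nonnegative, positively homogeneous, convex and piecewise linear.*

*(ii) For every such function $\psi$, the set $\operatorname{cl}(B_\psi)$ contains $f$, has dimension $q$, and is a maximal lattice-free convex set.*

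*(iii) Every $q$-dimensional maximal lattice-free convex set $B$ with $f\in B$ equals $\operatorname{cl}(B_\psi)$ for some minimal valid function $\psi$. If $f\in\operatorname{int}(B)$, there is only one such $\psi$.*

The proof in [7] obtains subadditivity and homogeneity by exchange arguments and then invokes Lovász's description of maximal lattice-free convex sets [13]. When $f$ is on the boundary of $\operatorname{cl}(B_\psi)$, it continues with a recursion over the faces through $f$, which needs an extension of Lovász's theorem to lattice-free subsets of polyhedra. The later treatments in [4, 5] concern real-valued functions, for which this boundary case does not arise. Lovász's theorem itself is proved from Dirichlet's theorem in [4] and from Minkowski's theorem in [1].

The closest precedent for our argument is due to Averkov [2, Theorem 2.2 and Remark 4.5]. He proves that full-dimensional maximal lattice-free convex sets are polyhedra by restricting the lattice to a cube, applying the parity argument of Doignon [10], Bell [6] and Scarf [15], and letting the cube grow. We borrow this scheme. In [2] the inequalities are normalized and their limit is a closed polyhedron, which does not by itself describe $\psi$ along the faces through $f$. We apply the scheme to linear forms that bound $\psi$ from below on finite sets, leave them unnormalized, and allow their limits to be infinite. This produces a formula for $\psi$ itself, from which (i) can be read off. The exchange arguments, the two structure theorems and the recursion over faces all become unnecessary, and (ii) and (iii) reduce to a comparison of gauges.

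Section 2 proves (i), and Section 3 proves (ii) and (iii). Besides compactness, we use only linear programming duality, Zorn's lemma, and two elementary facts about interiors of convex sets that are stated in Section 3.

## 2 Minimal Valid Inequalities

We write $ar$ for the scalar product of $a$ and $r$. The first lemma is standard; its nonnegativity argument is the one in [7].

**Lemma 2.1.** *Every valid function $\psi$ is nonnegative, and $\psi\ge\psi'$ for some minimal valid function $\psi'$.*

*Proof.* Let $s$ be feasible with finite cost, and suppose $\psi(r)<0$. Add to $s_r$ a positive integer $k$ with $kr\in\mathbb{Z}^q$. This preserves feasibility, and for large $k$ it brings the cost below $1$, a contradiction.

The pointwise infimum of a chain of valid functions is therefore nonnegative. It is valid, because each cost involves only finitely many values. Zorn's lemma gives $\psi'$. □

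The next lemma is a finite version of the formula we are after. Its first step, the use of duality, is familiar from work on the sufficiency of cut-generating functions [9]; see also [8, 17] on avoiding infinite values when there are finitely many columns. The remaining steps follow [6, 10, 15].

**Lemma 2.2.** *Let $\psi$ be valid, let $F\subset\mathbb{Q}^q$ be finite, and let $T=S\cap[-n,n]^q$ for some $n\in\mathbb{N}$. There are vectors $a_1,\dots,a_{2^q}\in\mathbb{R}^q$ such that*

$$\max_i a_ir\le\psi(r)\ \text{ for all } r\in F,\qquad\qquad \max_i a_iz\ge 1\ \text{ for all } z\in T. \tag{2}$$

*Proof.* Let $A$ be the polyhedron of all $a\in\mathbb{R}^q$ that satisfy $ar\le\psi(r)$ for every $r\in F$ with $\psi(r)<+\infty$. By Lemma 2.1, $0\in A$. For $y\in T$, the linear program $\max\{ay: a\in A\}$ is either unbounded or, by duality, has as its value the cost of some $s\ge0$ with $\sum rs_r=y$. Such an $s$ is feasible, so this value is at least $1$. In both cases there is $c_y\in A$ with $c_yy\ge1$.

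The set of all $t\in[0,1]^T$ such that

$$\max_{y\in T}\ t_y\,c_yz\ge 1\qquad\text{for all } z\in T \tag{3}$$

is compact and contains the all-ones vector. Choose $t$ in this set with $\sum_y t_y$ minimum, and list the vectors $t_yc_y$ with $t_y>0$ as $a_1,\dots,a_m$. They belong to $A$, since $A$ is convex and contains $0$. It suffices to show that $m\le 2^q$, as the list can then be completed with zero vectors.

For each $i$ there is a point $z^i\in T$ with

$$a_iz^i=1\qquad\text{and}\qquad a_jz^i<1\ \text{ for all } j\ne i. \tag{4}$$

Otherwise every $z\in T$ would satisfy $a_iz>1$ or $a_jz\ge1$ for some $j\neq i$. Since $T$ is finite, we could then shrink $a_i$ slightly without violating (3), contrary to the choice of $t$.

If $m>2^q$, there are $i\ne j$ for which the integral points $f+z^i$ and $f+z^j$ are congruent modulo $2$. Then $z=\frac12(z^i+z^j)$ lies in $T$. By (4), $a_hz<1$ for all $h=1,\dots,m$, which contradicts (3). □

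Now we need to pass to the limit. The following fact appears in the theory of astral space of Dudík, Schapire and Telgarsky [11], and the limit functions are the linear extended functions of Waggoner [16]. We include a proof.

**Lemma 2.3.** *Let $V$ be a linear subspace of $\mathbb{R}^q$. Every sequence $(a^n)$ in $\mathbb{R}^q$ has a subsequence along which $a^nr$ converges in $[-\infty,+\infty]$ for all $r\in V$, with a limit that is a piecewise linear function of $r$.*

*Proof.* We use induction on $\dim V$. After projecting orthogonally onto $V$, we may assume $a^n\in V$. If some subsequence converges in $V$, as is the case when $V=\{0\}$, the limit function is linear. Otherwise $\|a^n\|\to\infty$, and along a subsequence $a^n/\|a^n\|$ tends to a unit vector $u\in V$. Then $a^nr\to+\infty$ when $ur>0$, and $a^nr\to-\infty$ when $ur<0$. The induction hypothesis takes care of the subspace $\{r\in V: ur=0\}$. □

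**Theorem 2.4.** *Let $\psi$ be a minimal valid function for $R_f$. There are sequences $(a_1^n),\dots,(a_{2^q}^n)$ in $\mathbb{R}^q$, with piecewise linear limits $\ell_i(r):=\lim_n a_i^nr\in[-\infty,+\infty]$, such that*

$$\psi(r)=\lim_{n\to\infty}\ \max_i a_i^nr=\max_i\ell_i(r)\qquad\text{for all } r\in\mathbb{Q}^q. \tag{5}$$

*In particular, $\psi$ is nonnegative, positively homogeneous, convex and piecewise linear.*

*Proof.* Enumerate $\mathbb{Q}^q$ as $r^1,r^2,\dots$. Let $a_1^n,\dots,a_{2^q}^n$ be given by Lemma 2.2 for $F=\{r^1,\dots,r^n\}$ and $T=S\cap[-n,n]^q$, and put $\varphi_n(r):=\max_i a_i^nr$. Applying Lemma 2.3 once for each $i$, we pass to a subsequence along which all the limits $\ell_i$ exist and are piecewise linear. Then $\varphi_n$ converges pointwise to $\varphi:=\max_i\ell_i$, and $\varphi\le\psi$ on $\mathbb{Q}^q$ by (2).

We have not yet excluded the value $-\infty$, so consider $\max\{\varphi,-1\}$, which is also at most $\psi$. Let $s$ be feasible and let $z=\sum rs_r$. The functions $\varphi_n$ are subadditive and positively homogeneous, so for all large $n$ we get from (2)

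$$\sum\max\{\varphi_n(r),-1\}\,s_r\ \ge\ \sum\varphi_n(r)s_r\ \ge\ \varphi_n(z)\ \ge\ 1 .$$

The sum on the left has finitely many terms, each bounded below, so we may let $n\to\infty$. Hence $\max\{\varphi,-1\}$ is valid, and by minimality it equals $\psi$. As $\psi\ge0$ by Lemma 2.1, this means $\varphi=\psi$, which is (5).

Convexity and positive homogeneity pass from the $\varphi_n$ to their limit. Finally, the maximum of two piecewise linear functions is piecewise linear: intersect their cones, and wherever both are linear, subdivide according to which is larger. □

This proves Theorem 1.1(i).

**Example 2.5.** Let $q=2$ and $f=(\frac12,0)$. The sequences $(0,1)$, $(2,-n)$ and $(-2,-n)$ give

$$\lim_{n\to\infty}\max\{r_2,\ 2r_1-nr_2,\ -2r_1-nr_2\}=\begin{cases}r_2&\text{if } r_2>0,\\ 2|r_1|&\text{if } r_2=0,\\ +\infty&\text{if } r_2<0.\end{cases}$$

This is the discontinuous minimal valid function of [7, Example 2.9]. Normalizing the last two vectors would send both to $(0,-1)$ and lose the values on the line $r_2=0$.

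## 3 Maximal lattice-free convex sets

We use two standard facts about a convex set $C\subseteq\mathbb{R}^q$ [14, Theorems 6.1 and 6.3].

* **(C1)** If $x\in\operatorname{int}(C)$ and $y\in C$, then the segment from $x$ to $y$ lies in $\operatorname{int}(C)$, except possibly for $y$.
* **(C2)** $\operatorname{int}(\operatorname{cl}(C))=\operatorname{int}(C)$.

Suppose $C$ is full-dimensional. By (C1), the rational points of $\operatorname{int}(C)$ are dense in $C$, and $K\cup\operatorname{int}(C)$ is convex for every convex set $K\subseteq C$.

For a convex set $K\subseteq\mathbb{R}^q$ containing $f$, define its *gauge* on $\mathbb{Q}^q$ by

$$\gamma_K(r):=\inf\{t>0:\ f+r/t\in K\},$$

where $\inf\emptyset=+\infty$. By convexity, $f+r/t\in K$ for all $t>\gamma_K(r)$. The next lemma is Balas's intersection cut [3], stated for sets that need be neither open nor closed.

**Lemma 3.1.** *If $K$ is a full-dimensional convex set with $f\in K$ and $K\cap\mathbb{Z}^q=\emptyset$, then $\gamma_K$ is valid.*

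*Proof.* Suppose that a feasible $s$ has cost less than $1$. For $r$ in its support, choose $t_r>\gamma_K(r)$ so that $\sum t_rs_r\le1$. Then the integral point

$$f+\sum rs_r=\Big(1-\sum t_rs_r\Big)f+\sum t_rs_r\,(f+r/t_r)$$

lies in $K$, a contradiction.

The cone generated by $K-f$ contains arbitrarily large balls, and hence a point $z\in S$. Setting $s_z=1$ and all other variables to $0$ gives a feasible solution of finite cost. □

**Lemma 3.2.** *Let $\psi$ be a minimal valid function.*

*(a) The set $\operatorname{cl}(B_\psi)$ is convex and lattice-free, and $f\in B_\psi$.*

*(b) If $B$ is a full-dimensional lattice-free convex set containing $B_\psi$, then $B\subseteq\operatorname{cl}(B_\psi)$. If also $f\in\operatorname{int}(B)$, then $\psi=\gamma_B$.*

*Proof.* Let $K\subseteq\mathbb{R}^q$ be the convex hull of $\{x\in\mathbb{Q}^q:\psi(x-f)<1\}$. Since $\psi(0)=0$, both $K$ and $B_\psi$ contain $f$. If a convex combination $\sum\lambda_jx^j$ of distinct points with $\psi(x^j-f)<1$ were integral, then $s_{x^j-f}:=\lambda_j$ would define a feasible solution of cost less than $1$. Hence $K\cap\mathbb{Z}^q=\emptyset$.

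(a) Since $\psi$ is convex, so is $\operatorname{cl}(B_\psi)$, and thus it contains $K$. Since $\psi$ is positively homogeneous, $B_\psi\subseteq\operatorname{cl}(K)$. Therefore $\operatorname{cl}(B_\psi)=\operatorname{cl}(K)$, which is lattice-free by (C2).

(b) We have $K\subseteq B$, so $K':=K\cup\operatorname{int}(B)$ is convex. It is full-dimensional, contains $f$, and misses $\mathbb{Z}^q$. By Lemma 3.1, $\gamma_{K'}$ is valid. For every rational $t>\psi(r)$, homogeneity gives $f+r/t\in K$, so $\gamma_{K'}\le\psi$. By minimality,

$$\psi=\gamma_{K'}.$$

In particular, every rational point of $\operatorname{int}(B)$ lies in $B_\psi$, and so $B\subseteq\operatorname{cl}(B_\psi)$.

If $f\in\operatorname{int}(B)$, then $\operatorname{int}(B)$ and $B$ have the same gauge by (C1). As $K'$ lies between these two sets, $\psi=\gamma_B$. □

*Proof of Theorem 1.1(ii).* Suppose that $\operatorname{cl}(B_\psi)$ is not full-dimensional. Since $B_\psi$ consists of rational points and contains $f$, it lies in a hyperplane $ax=af$ with $a\in\mathbb{Z}^q\setminus\{0\}$. The slab

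$$\{x\in\mathbb{R}^q:\ \lfloor af\rfloor\le ax\le\lfloor af\rfloor+1\}$$

is full-dimensional, lattice-free, and contains $B_\psi$. By Lemma 3.2(b) it is contained in $\operatorname{cl}(B_\psi)$, a contradiction.

By Lemma 3.2(a), $\operatorname{cl}(B_\psi)$ is therefore a full-dimensional lattice-free convex set containing $f$. By Lemma 3.2(b), no lattice-free convex set contains it properly. □

*Proof of Theorem 1.1(iii).* The set $K:=\{f\}\cup\operatorname{int}(B)$ is convex and full-dimensional, and it misses $\mathbb{Z}^q$. By Lemmas 3.1 and 2.1, there is a minimal valid function $\psi\le\gamma_K$. Then $B_\psi$ contains the rational points of $\operatorname{int}(B)$, so $B\subseteq\operatorname{cl}(B_\psi)$. The latter set is convex and lattice-free by Lemma 3.2(a), so it equals $B$ by the maximality of $B$.

If $f\in\operatorname{int}(B)$, Lemma 3.2(b) shows that every minimal valid $\psi$ with $\operatorname{cl}(B_\psi)=B$ equals $\gamma_B$. □

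## 4 Conclusion

Formula (5) covers finite and infinite minimal valid functions at once, and the finer statement of [7] for the finite case also follows from it. If $\psi$ is finite, then evaluating (5) at the unit vectors and their negatives shows that each sequence $(a_i^n)$ converges to a vector $a_i\in\mathbb{R}^q$. Thus $\psi(r)=\max_i a_ir$ has at most $2^q$ pieces.

The polyhedrality of lattice-free sets, on which the original proof rests, comes out here as a consequence. Let $B$ be a full-dimensional maximal lattice-free convex set, and choose a rational point $f$ in its interior. Then $\gamma_B$ is a finite minimal valid function for $R_f$, and so

$$B=\{x\in\mathbb{R}^q:\ a_i(x-f)\le1,\ i=1,\dots,2^q\}.$$

The other assertions of Lovász's theorem, on the recession cone and on integral points in the facets, are neither proved nor needed here.

## References

[1] G. Averkov, A proof of Lovász's theorem on maximal lattice-free sets, *Beiträge zur Algebra und Geometrie 54* (2013) 105–109.

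[2] G. Averkov, On maximal $S$-free sets and the Helly number for the family of $S$-convex sets, *SIAM Journal on Discrete Mathematics 27* (2013) 1610–1624. Statement numbers refer to arXiv:1109.6179.

[3] E. Balas, Intersection cuts – a new type of cutting planes for integer programming, *Operations Research 19* (1971) 19–39.

[4] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, Maximal lattice-free convex sets in linear subspaces, *Mathematics of Operations Research 35* (2010) 704–720.

[5] A. Basu, M. Conforti and M. Di Summa, A geometric approach to cut-generating functions, *Mathematical Programming 151* (2015) 153–189.

[6] D.E. Bell, A theorem concerning the integer lattice, *Studies in Applied Mathematics 56* (1977) 187–188.

[7] V. Borozan and G. Cornuéjols, Minimal valid inequalities for integer constraints, *Mathematics of Operations Research 34* (2009) 538–546.

[8] G. Cornuéjols and F. Margot, On the facets of mixed integer programs with two integer variables and two constraints, *Mathematical Programming 120* (2009) 429–456.

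[9] G. Cornuéjols, L. Wolsey and S. Yıldız, Sufficiency of cut-generating functions, *Mathematical Programming 152* (2015) 643–651.

[10] J.-P. Doignon, Convexity in cristallographical lattices, *Journal of Geometry 3* (1973) 71–85.

[11] M. Dudík, R.E. Schapire and M. Telgarsky, Convex analysis at infinity: an introduction to astral space, arXiv:2205.03260.

[12] R.E. Gomory and E.L. Johnson, Some continuous functions related to corner polyhedra, Part I, *Mathematical Programming 3* (1972) 23–85.

[13] L. Lovász, Geometry of numbers and integer programming, *Mathematical Programming: Recent Developments and Applications*, M. Iri and K. Tanabe eds., Kluwer (1989) 177–201.

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[15] H.E. Scarf, An observation on the structure of production sets with indivisibilities, *Proceedings of the National Academy of Sciences USA 74* (1977) 3637–3641.

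[16] B. Waggoner, Linear functions to the extended reals, arXiv:2102.09552.

[17] G. Zambelli, On degenerate multi-row Gomory cuts, *Operations Research Letters 37* (2009) 21–22.
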